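\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newtheorem{mylemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\weq}{\ = \ }
\newcommand{\wle}{\ \le \ }
\newcommand{\Gsub}{G^{(n_0)}}

\begin{document}

\title{Consistency of moment estimators in binomial random intersection graphs via the degree of one node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Consistency of moment estimators via the degree of one node}
\institute{}
\maketitle

\begin{abstract}
A sparse binomial random intersection graph with clustering is described by its mean degree and its attribute intensity. Karjalainen and Leskel\"a showed that both can be consistently estimated from the links, 2-stars, and triangles among $n_0 \gg n^{2/3}$ of the $n$ nodes. This paper gives a short and self-contained proof of their result. An elementary inequality bounds the variances of all three counts by moments of the degree of a single node, which is a mixed binomial random variable. This removes the analysis of covering families and overlapping subgraphs on which the earlier proofs rest. The same argument gives the limit of the empirical transitivity coefficient, and an error bound of order $n/n_0^{3/2}$ for the attribute intensity.
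\end{abstract}

\keywords{random intersection graph, moment estimator, subgraph count, transitivity, degree moments, second moment method}

\section{Introduction}

In a random intersection graph every node holds a random set of attributes, and two nodes are linked when they have an attribute in common. The holders of any one attribute are pairwise linked, so the graph can be sparse and still contain many triangles.

In the binomial model $G(n,m,p)$ of \cite{KSS}, each of $n$ nodes holds each of $m$ attributes independently with probability $p$. If $nmp^2 \to \lambda$ and $mp \to \mu$, then a node has on average about $\lambda$ neighbours and $\mu$ attributes. Karjalainen and Leskel\"a \cite{KL} proposed moment estimators of $\lambda$ and $\mu$, and proved that they are consistent when computed from the subgraph induced by $n_0 \gg n^{2/3}$ nodes. The difficulty lies in the variances of the 2-star and triangle counts. To bound them, \cite{KL} expresses the probability of an arbitrary subgraph through its minimal covering families, lists the ways in which two 2-stars or two triangles can overlap, and evaluates the resulting formula for twelve graphs.

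This paper proves the same results without any of these steps. The variance of a subgraph count is at most $\E \sum_i M_i^2$, where $M_i$ is the number of copies containing node $i$. For 2-stars and triangles, we show that this sum of squares is at most $9 \sum_i \binom{d_i}{2}^2$ in every graph with degrees $d_i$. All that is then needed from the model is the distribution of one degree and the probability of one triangle.

Later work has treated more general settings, again by examining how attributes cover a subgraph. The estimators are extended to thinned communities in \cite{KvLL}, where the unions of two 2-stars are handled by a computer search. In \cite{GKL}, which concerns fully observed graphs, enumeration is replaced by an inequality for edge covers and a sum over all assignments of links to communities. Rybarczyk and Serafin \cite{RS1,RS2} use clique covers to obtain subgraph probabilities, and variances and normal approximations of clique counts, for a much wider range of parameters.

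The closest precedent for our method is the work of Kurauskas \cite{Kurauskas}, from which we take the idea of controlling subgraph counts by degree moments. He combines local weak convergence with Sidorenko's inequality \cite{Sidorenko}, by which a connected graph on $h$ nodes has at most $\sum_i d_i^{h-1}$ homomorphisms into a graph with degrees $d_i$. This yields the limit of the transitivity coefficient for $n_0=n$. For $n_0 \ll n$, however, the local limit is an isolated node. The sum $\sum_i d_i^4$ is then dominated by nodes of degree one, and as a variance bound it only reaches $n_0 \gg n^{3/4}$. Lemma~\ref{lem:Leaves} below is a variant of Sidorenko's inequality whose upper bound ignores such nodes, and this gives the exponent $2/3$. The other ingredients are familiar. Discarding disjoint pairs from a variance goes back at least to Hoeffding \cite{Hoeffding}, and for degree distributions and three-node densities in intersection graphs see \cite{Bloznelis,DK}. None of the cited results is used in the proofs.

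Section~\ref{sec:Model} fixes the notation and Section~\ref{sec:Results} states the theorems. Section~\ref{sec:Proofs} contains the proofs, and Section~\ref{sec:Conclusions} some closing remarks.

\section{Model description}
\label{sec:Model}

\subsection{Binomial random intersection graph}

Let $V_1,\dots,V_n$ be independent random subsets of $\{1,\dots,m\}$, each containing every attribute independently with probability $p$. The graph $G=G(n,m,p)$ has nodes $1,\dots,n$, and distinct nodes $i$ and $j$ are linked when $V_i \cap V_j \ne \emptyset$.

The link $K_2$, the 2-star $S_2$, and the triangle $K_3$ are the graphs with link sets $\{12\}$, $\{12,13\}$, and $\{12,13,23\}$. We write $G \supset R$ if $R$ is a subgraph of $G$, and $N_R(H)$ for the number of subgraphs of a graph $H$, induced or not, which are isomorphic to $R$.

\subsection{Sparse and balanced parameter regimes}

All parameters depend on an index $\nu$, and limits are taken as $\nu \to \infty$. The notation $f \ll g$ means $f/g \to 0$, and $f \sim g$ means $f/g \to 1$. The \emph{sparse regime} with mean degree $\lambda$ is defined by
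\begin{equation}
 \label{eq:Sparse}
 n \to \infty, \qquad \lambda_\nu := nmp^2 \to \lambda \in (0,\infty).
\end{equation}
The \emph{balanced sparse regime} with attribute intensity $\mu$ requires in addition that
\begin{equation}
 \label{eq:Balanced}
 \mu_\nu := mp \to \mu \in (0,\infty).
\end{equation}
Equivalently, $n \to \infty$, $m \sim (\mu^2/\lambda) n$, and $p \sim (\lambda/\mu) n^{-1}$.

\subsection{Induced subgraph sampling}

The data is the subgraph $\Gsub$ induced by a set of $n_0 \le n$ nodes chosen independently of $G$. Given the chosen set, $\Gsub$ is distributed as $G(n_0,m,p)$ up to relabelling. We therefore take the observed nodes to be $1,\dots,n_0$, and abbreviate $N_R = N_R(\Gsub)$. An estimator is \emph{consistent} if it converges in probability to the parameter. A statistic whose formula involves division by zero may be given any value.

\section{Main results}
\label{sec:Results}

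The three theorems below are numbered as in \cite{KL}, where the estimators were introduced.

\subsection{Estimation of mean degree}

The mean degree is estimated by
\[
 \hat\lambda \weq \frac{n}{n_0^2} \sum_{i=1}^{n_0} \deg_{\Gsub}(i) \weq \frac{2n}{n_0^2} N_{K_2}.
\]

\begin{theorem}
\label{the:Lambda}
Assume the sparse regime and let $n_0 \gg n^{1/2}$. Then $\hat\lambda$ is a consistent estimator of $\lambda$. If also $n_0^2/n = O(m)$, then
\begin{equation}
 \label{eq:Rate}
 \hat\lambda \weq \lambda_\nu + O_p(n^{1/2}/n_0).
\end{equation}
\end{theorem}

In \cite{KL} the bound \eqref{eq:Rate} is stated for $m \gg n_0^2/n \gg 1$, with $\lambda$ in place of $\lambda_\nu$. By \eqref{eq:Rate}, that form holds if and only if $\lambda_\nu - \lambda = O(n^{1/2}/n_0)$, for example when $nmp^2 = \lambda$. This condition has to be read into the statement in \cite{KL}, because \eqref{eq:Sparse} prescribes no speed of convergence: it fails for $n_0=n$, $m=n^2$, and $\lambda_\nu = \lambda + 1/\log n$.

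\subsection{Transitivity coefficient}

The transitivity coefficient $t(H) = 3N_{K_3}(H)/N_{S_2}(H)$ is the fraction of the 2-stars of $H$ whose two leaves are linked.

\begin{theorem}
\label{the:Transitivity}
Assume the balanced sparse regime and let $n_0 \gg n^{2/3}$. Then $t(\Gsub) \to 1/(1+\mu)$ in probability.
\end{theorem}

\subsection{Estimation of attribute intensity}

The two estimators of the attribute intensity are
\[
 \hat\mu_1 \weq \frac{N_{S_2}}{3N_{K_3}} - 1
 \qquad\text{and}\qquad
 \hat\mu_2 \weq \left( \frac{n_0 N_{S_2}}{2 N_{K_2}^2} - 1 \right)^{-1}.
\]

\begin{theorem}
\label{the:Mu}
Assume the balanced sparse regime and let $n_0 \gg n^{2/3}$. Then $\hat\mu_1$ and $\hat\mu_2$ are consistent estimators of $\mu$. More precisely, both are equal to $\mu_\nu + O_p(n/n_0^{3/2})$.
\end{theorem}

The error bound in Theorem~\ref{the:Mu} is not stated in \cite{KL}.

\section{Proofs}
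\label{sec:Proofs}

\subsection{Variances of subgraph counts}

For a graph with adjacency matrix $A$ and degrees $d_i$, let
\[
 s_i \weq \binom{d_i}{2}
 \qquad\text{and}\qquad
 \ell_i \weq \sum_j A(i,j) (d_j-1).
\]
These count the 2-stars in which node $i$ is the centre and a leaf, respectively.

\begin{theorem}
\label{the:Variance}
Let $H$ be a random graph on a fixed finite node set, in which any two disjoint sets of nodes induce independent subgraphs. Then
\begin{gather*}
 \Var N_{K_2}(H) \wle \sum_i \E d_i^2, \qquad
 \Var N_{K_3}(H) \wle \sum_i \E s_i^2, \\
 \Var N_{S_2}(H) \wle 9 \sum_i \E s_i^2.
\end{gather*}
\end{theorem}

The theorem applies to $\Gsub$ because the sets $V_i$ are independent. Its third bound needs one deterministic inequality.

\begin{mylemma}
\label{lem:Leaves}
Every finite graph satisfies $\sum_i \ell_i^2 \le 4 \sum_i s_i^2$.
\end{mylemma}
\begin{proof}
We have
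\[
 \sum_i \ell_i^2
 \wle \sum_{i,j} A(i,j) \, d_i (d_j-1)^2
 \wle \sum_{i,j} A(i,j) \, d_j (d_j-1)^2
 \weq 4 \sum_j s_j^2.
\]
The first inequality is Cauchy--Schwarz. In the second, each link $\{i,j\}$ contributes $(d_i-d_j)^2(d_i+d_j-2) \ge 0$ to the right side minus the left side. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Variance}]
Write $N_R(H) = \sum_F 1(H \supset F)$, where $F$ runs over the copies of $R$ in the complete graph on the node set. Let $M_i$ be the part of this sum in which $F$ contains node $i$. Copies with no common node have independent indicators, so
\[
 \Var N_R(H)
 \wle \sum_{F,F' :\, V(F) \cap V(F') \ne \emptyset} \pr(H \supset F, \, H \supset F')
 \wle \E \sum_i M_i^2.
\]
For links $M_i = d_i$, and for triangles $M_i \le s_i$. For 2-stars $M_i = s_i + \ell_i$, and Lemma~\ref{lem:Leaves} gives $\|M\| \le \|s\| + \|\ell\| \le 3\|s\|$ in the Euclidean norm. \qed
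\end{proof}

\subsection{Degree moments and subgraph densities}

We use the Bonferroni inequalities
\begin{equation}
 \label{eq:Bonferroni}
 kx - \tfrac12 (kx)^2 \wle 1-(1-x)^k \wle kx,
 \qquad x \in [0,1], \quad k = 0,1,\dots
\end{equation}
Let $D$ be the degree of node 1 in $\Gsub$, and let $X = |V_1|$. Given $V_1$, the other nodes are linked to node 1 independently with probability $Q = 1-(1-p)^X \le pX$. Hence $D$ is conditionally binomial with parameters $n_0-1$ and $Q$. Writing $(x)_k = x(x-1)\cdots(x-k+1)$, we obtain
\begin{equation}
 \label{eq:Degree}
 \E (D)_k \weq (n_0-1)_k \, \E Q^k \wle (n_0 p)^k \, \E X^k.
\end{equation}
Here $X$ is binomial with $\E X = mp$ and $\E X^2 = mp(1-p) + (mp)^2$. In the balanced sparse regime each moment of $X$ is bounded, because $\E e^X \le e^{(e-1)mp}$.

\begin{mylemma}
\label{lem:Densities}
In the balanced sparse regime,
\begin{align*}
 \pr(G \supset K_2) &\weq \mu_\nu \, p + O(p^2), \\
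 \pr(G \supset S_2) &\weq (\mu_\nu + \mu_\nu^2) \, p^2 + O(p^3), \\
 \pr(G \supset K_3) &\weq \mu_\nu \, p^2 + O(p^3).
\end{align*}
\end{mylemma}
\begin{proof}
The first probability is $1-(1-p^2)^m$, to which \eqref{eq:Bonferroni} applies. The second is $\E Q^2 = p^2 \E X^2 + O(p^3)$, since \eqref{eq:Bonferroni} gives
\[
 0 \wle (pX)^2 - Q^2 \weq (pX-Q)(pX+Q) \wle (pX)^3.
\]
For the third, nodes $1,2,3$ have a common attribute, and hence form a triangle, with probability $1-(1-p^3)^m = \mu_\nu p^2 + O(p^4)$. If they form a triangle without a common attribute, then the three links come from three distinct attributes. By the union bound this has probability at most $m^3p^6 = O(p^3)$. \qed
\end{proof}

\subsection{Proofs of Theorems \ref{the:Lambda}, \ref{the:Transitivity}, and \ref{the:Mu}}

\begin{proof}[of Theorem~\ref{the:Lambda}]
Let $\delta = n^{1/2}/n_0$, so that $n^{-1} \le n_0^{-1} \le \delta \to 0$. By \eqref{eq:Bonferroni},
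\[
 \E \hat\lambda \weq n (1-n_0^{-1}) \big( 1-(1-p^2)^m \big) \weq \lambda_\nu + O(\delta).
\]
By \eqref{eq:Degree}, $\E D^2 = \E D + \E (D)_2 \le n_0 mp^2 (1 + n_0 p + n_0 mp^2)$. Since $n_0 mp^2 \le \lambda_\nu$ and $n_0 p = \delta^{-1} (\lambda_\nu/m)^{1/2}$, Theorem~\ref{the:Variance} yields
\[
 \Var \hat\lambda
 \wle \frac{4n^2}{n_0^3} \, \E D^2
 \wle 4 \lambda_\nu \delta^2 (1 + n_0 p + \lambda_\nu)
 \weq O\big( \delta^2 + \delta m^{-1/2} \big).
\]
The right side tends to zero, and it is $O(\delta^2)$ when $\delta^{-2} = n_0^2/n = O(m)$. Chebyshev's inequality gives both claims. \qed
\end{proof}

\begin{proof}[of Theorems~\ref{the:Transitivity} and \ref{the:Mu}]
Now $n_0 p \le np = O(1)$, and \eqref{eq:Degree} shows that $\E (D)_k = O((n_0p)^k)$ for each fixed $k$. The identities
\[
 D^2 \weq D + (D)_2
 \qquad\text{and}\qquad
 4 \binom{D}{2}^2 \weq 2 (D)_2 + 4 (D)_3 + (D)_4
\]
and Theorem~\ref{the:Variance} therefore imply
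\begin{equation}
 \label{eq:Variances}
 \Var N_{K_2} = O(n_0^2 p), \qquad
 \Var N_{S_2} + \Var N_{K_3} = O(n_0^3 p^2).
\end{equation}
Let $\varepsilon = n/n_0^{3/2}$, so that $n_0^{-1} \le \varepsilon \to 0$, and define
\[
 Y_1 = \frac{2N_{K_2}}{n_0^2 p}, \qquad
 Y_2 = \frac{2N_{S_2}}{n_0^3 p^2}, \qquad
 Y_3 = \frac{6N_{K_3}}{n_0^3 p^2}.
\]
There are $\binom{n_0}{2}$ possible links, $3\binom{n_0}{3}$ possible 2-stars, and $\binom{n_0}{3}$ possible triangles. By Lemma~\ref{lem:Densities}, the means of $Y_1, Y_2, Y_3$ are thus $\mu_\nu$, $\mu_\nu+\mu_\nu^2$, and $\mu_\nu$, up to errors $O(n_0^{-1} + p) = O(\varepsilon)$. By \eqref{eq:Variances} and $p^{-1} = O(n)$, their variances are $O(n/n_0^2 + n^2/n_0^3) = O(\varepsilon^2)$. Chebyshev's inequality gives
\begin{equation}
 \label{eq:Limit}
 (Y_1,Y_2,Y_3) \weq (\mu_\nu, \, \mu_\nu+\mu_\nu^2, \, \mu_\nu) + O_p(\varepsilon).
\end{equation}
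Finally,
\[
 t(\Gsub) = \frac{Y_3}{Y_2}, \qquad
 \hat\mu_1 = \frac{Y_2}{Y_3} - 1, \qquad
 \hat\mu_2 = \left( \frac{Y_2}{Y_1^2} - 1 \right)^{-1}.
\]
Because $\mu>0$, these three functions of $(Y_1,Y_2,Y_3)$ are well defined and Lipschitz in a neighbourhood of $(\mu,\mu+\mu^2,\mu)$. At $(\mu_\nu,\mu_\nu+\mu_\nu^2,\mu_\nu)$ they take the values $1/(1+\mu_\nu)$, $\mu_\nu$, and $\mu_\nu$. By \eqref{eq:Limit} the three statistics differ from these values by $O_p(\varepsilon)$, and both theorems follow since $\mu_\nu \to \mu$. \qed
\end{proof}

\section{Conclusions}
\label{sec:Conclusions}

The consistency theorems of \cite{KL} follow from four moments of a single degree and the probability of a single triangle. This reduction loses nothing in the exponent $2/3$. Indeed, for $n_0 \ll n^{2/3}$ Lemma~\ref{lem:Densities} gives $\E N_{S_2} \to 0$, so with high probability the sample has no 2-star and neither formula for $\mu$ returns a positive value.

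Theorem~\ref{the:Variance} does not refer to attributes. It holds whenever links are determined by independent node labels, and so it applies unchanged to intersection graphs whose attribute sets are independent but not binomial. It does not apply directly to the general models of \cite{KvLL,GKL}, where the community sizes can make disjoint sets of nodes dependent.

\end{document}
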